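# Acceleration without Momentum over Erdős-Rényi Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed online learning over an Erdős-Rényi network is usually analyzed with a constant averaging weight. We ask how much is gained by letting this one scalar follow a predetermined schedule, with no momentum and no other memory. Let $p$ be the link probability and $\kappa$ the condition number of the base graph. On every vertex-transitive graph, a schedule halves the root-mean-square disagreement in $O(\min\{\kappa/p,\ \kappa^{1/2+o(1)}/p^2\})$ rounds. The Chebyshev exponent $1/2$ therefore survives every fixed failure rate. On cycles, every schedule needs $\Omega(\min\{\kappa/p,\ \kappa^{1/2}/p^2\})$ rounds, so the exponents of both $\kappa$ and $p$ are sharp. The upper bound extends to all connected graphs through a fractional effective resistance. The schedule also remains stable when gradients enter at every round. For fixed $p$ on a vertex-transitive graph with $N$ nodes, dual averaging with one vector per node then has node-averaged regret $O(N\kappa^{1/4+o(1)}\sqrt T)$, with the optimal exponent of $\kappa$.

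## 1 Introduction

Lei, Yi, Hong, Chen and Shi [1] study online convex optimization when each link of a base graph works with probability $p$ in each round. Their gradient method has two scalar parameters. The gradient step-size follows a schedule, while the weight $a$ given to each neighbor is a small constant. What happens if $a$ is scheduled too?

With reliable links, Chebyshev step-sizes reduce the averaging time from $\kappa$ to $\sqrt\kappa$. They rely on cancellations among weights as large as $\kappa$ times the stable value. In an Erdős-Rényi network each weight multiplies a different random matrix, and these matrices do not commute. We show that the speed-up can nevertheless be retained, and we determine its cost in $p$.

### 1.1 The Framework

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph on $N\ge2$ nodes. Its Laplacian $\mathbf L$ has eigenvalues $0<\lambda_2\le\dots\le\lambda_N$ on $\mathbf 1^\perp$, and $\kappa=\lambda_N/\lambda_2$. The graph $\mathrm G_t$ retains each link with probability $p\in(0,1]$, independently over links and rounds, and has Laplacian $\mathbf L_t$. Put $\sigma^2=(1-p)/p$.

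A *schedule* is a deterministic real sequence $(a_t)$, shared by all nodes. Round $t$ applies $\mathbf A_t=\mathbf I-a_t\mathbf L_t$. The rule in [1] is $a_t\equiv a$. For $s<t$ define

$$\phi(s,t)^2=\max_{\mathbf x\perp\mathbf 1,\ \|\mathbf x\|=1}\mathbb E\|\mathbf A_{t-1}\cdots\mathbf A_{s+1}\mathbf x\|^2 .$$

The *halving time* is the least $n$ with $\phi(0,n+1)\le1/2$.

In the online problem, node $i$ plays $\mathbf x_{i,t}\in\mathcal K$ and observes the gradient of its loss $f_{i,t}$ there. The losses are fixed in advance. The regret of node $j$ is

$$\mathsf{Reg}(j,T)=\sum_{t=1}^T\sum_{i=1}^N f_{i,t}(\mathbf x_{j,t})-\min_{\mathbf x\in\mathcal K}\sum_{t=1}^T\sum_{i=1}^N f_{i,t}(\mathbf x).$$

### 1.2 Main Results

**Halving time.** On vertex-transitive graphs and grids of fixed dimension, a schedule achieves $C_\gamma\min\{\kappa/p,\kappa^\gamma/p^2\}$ for every $\gamma>1/2$ (Theorem 1 and Corollary 1).

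**Lower bound.** On cycles, no schedule beats $c\min\{\kappa/p,\sqrt\kappa/p^2\}$ (Theorem 2).

**Regret bounds.** The speed-up carries over to online learning without grouping rounds into blocks (Theorems 3 and 4).

| Method | Links | Convex | Strongly convex |
|---|---|---|---|
| Constant weight [1] | random | $N^{3/2}\kappa\sqrt T$ | $N^{3/2}\kappa\ln T$ |
| Constant weight, tuned [2] | random | $N^{5/4}\kappa^{1/2}\sqrt T$ | – |
| Momentum and blocks [3] | reliable | $N\kappa^{1/4}\sqrt{T\ln N}$ | $N\kappa^{1/2}\ln N\ln T$ |
| Schedule, each node | random | $N^{5/4}\kappa^{1/4+o(1)}\sqrt T$ | $N^{3/2}\kappa^{1/2+o(1)}\ln T$ |
| Schedule, node average | random | $N\kappa^{1/4+o(1)}\sqrt T$ | $N\kappa^{1/2+o(1)}\ln T$ |

Table 1: Regret on vertex-transitive base graphs for fixed $p$.

### 1.3 Related Work

Achddou, Cesa-Bianchi and Qiu [2] sharpen [1] and allow nodes to fail. For reliable links, Wan et al. [3] obtain the optimal exponents of $\kappa$ using momentum and blocks. Our online algorithm is the standard distributed dual averaging method [4], in the form recorded in [3], with only the weight changed.

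Second-moment analyses of random averaging with a constant weight appear in [5, 6]. The closest acceleration result is that of Even et al. [7]. They accelerate asynchronous gossip on every graph using two variables per node, at a rate involving effective resistances. We use one variable, and Theorem 2 quantifies the cost of that restriction.

Acceleration by step-sizes alone goes back to Young [8], with stable orderings due to Lebedev and Finogenov [9]. Agarwal, Goel and Zhang [10] control additive noise by bounding products over windows of a fractal schedule, an idea we borrow in Lemma 3. Recursive schedules also underlie the silver step-sizes [11] and their stochastic variant [12]. Link failures create multiplicative noise, which is itself amplified by later failures. To our knowledge, no earlier schedule attains the exponent $1/2$ under a constant failure rate.

## 2 Scheduled Averaging

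For $\beta\ge0$ define the *fractional resistance*

$$R_\beta=\lambda_N^\beta\max_{\{i,j\}\in\mathcal E}(\mathbf e_i-\mathbf e_j)^\top\mathbf L^{-1-\beta}(\mathbf e_i-\mathbf e_j),$$

with powers taken on $\mathbf 1^\perp$. Here $R_0\le1$ is the largest effective resistance of a link, and $R_\beta\le\kappa^\beta$. The quantity is large when slow eigenvectors concentrate their energy on one link.

**Theorem 1** (Upper bound). *Let $\gamma\in(1/2,1)$, $\beta\in(0,1/2]$ and $v=1+\sigma^2R_\beta$. There is a schedule with period*

$$n\le Cv\min\{\kappa,\ v^{(1-\gamma)/\beta}\kappa^\gamma\}$$

*such that $\phi(0,n+1)\le1/2$ and, for every integer $k\ge0$,*

$$\sum_{t=kn+1}^{(k+1)n}\ \sum_{s=0}^{t-1}\phi(s,t)\le C\sqrt v\,n^2. \tag{1}$$

*The constant $C$ depends only on $\beta$ and $\gamma$.*

**Corollary 1.** *If $\mathcal G$ is vertex-transitive, the choice $\beta=1-\gamma$ gives $v\le C_\gamma/p$ and*

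$$n\le C_\gamma\min\{\kappa/p,\ \kappa^\gamma/p^2\}.$$

*The same holds for grids, with a constant that also depends on the dimension. If $p=1$, it holds for every connected graph.*

Individual values of $\phi(s,t)$ can be of order $\kappa$. Inequality (1) shows that such windows are rare enough for the online problem.

**The schedule.** Write $a_t=h_t/(p\lambda_N)$. A *word* is a finite sequence of steps $h$, and its *mass* is their sum. Fix an odd $m\ge3$ and put

$$r=4(m-1),\qquad q=2r+2,\qquad \zeta=(m^2-1)/12,\qquad B=q+\zeta .$$

Since $q=\Theta(m)$ and $B=\Theta(m^2)$, we can choose $m$ so that $q\le B^\gamma$. Let $\delta_1,\dots,\delta_r$ list eight copies of each number $1/(16\sin^2(i\pi/m))$, $1\le i\le(m-1)/2$. Their sum is $\zeta$.

Let $U_0$ consist of $\ell_1$ copies of a small step $h_0$. For $k\ge1$, define by concatenation

$$V_k=U_0^{2^{k-1}}U_1^{2^{k-2}}\cdots U_{k-1},\qquad U_k=\prod_{i=1}^r\bar V_k\,(\delta_ic_k)\,V_k. \tag{2}$$

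Here $c_k$ is the mass of $V_k$, the term $(\delta_ic_k)$ is a single step, and $\bar V_k$ lists the blocks of $V_k$ in the opposite order. One period is $U_K^M$, where $K$ is least with $c_K\ge\kappa$. Appendix A fixes $h_0=\Theta(1/v)$, $c_1=\Theta(v^{1/\beta})$ and a constant $M$. If $\kappa\le c_1$, we use a constant weight instead.

Each level multiplies the mass by $B$ and the length by about $q$, which produces the exponent $\gamma$. To control the noise, we expand the second moment over the rounds at which fluctuations act. The repetitions in $V_k$ keep medium steps away from much larger ones, so this expansion is bounded uniformly in the number of levels.

## 3 A Lower Bound on Cycles

**Theorem 2** (Lower bound). *There is an absolute $c>0$ such that, on the cycle with $N\ge3$ nodes, every schedule has halving time at least*

$$c\min\{N^2/p,\ N/p^2\}.$$

The weights may be arbitrary real numbers depending on $N$ and $p$. Since $\kappa=\Theta(N^2)$, Corollary 1 is tight up to $\kappa^{o(1)}$.

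For $pN\le1$, a constant weight is already optimal up to a constant factor. For $pN>1$, the best schedule gains a factor $pN$, up to $N^{o(1)}$. Nodes with unrestricted memory can flood the cycle in $O(N/p)$ rounds, so in this regime the memoryless rule costs an additional factor $1/p$.

The proof shows that noise forbids acceleration on length scales below $1/p$, and then applies a polynomial degree bound on the remaining scales.

## 4 Online Convex Optimization

**Assumption 1.** *The set $\mathcal K\subset\mathbb R^d$ is compact and convex, contains $\mathbf 0$, and has diameter $D_1$. Each $f_{i,t}$ is convex with gradient norm at most $G_f$ on $\mathcal K$.*

**Assumption 2.** *Each $f_{i,t}$ is $\alpha$-strongly convex on $\mathcal K$, with $\alpha>0$.*

---

**Algorithm 1** Dual averaging with a scheduled weight

Start from $\mathbf z_{i,1}=\mathbf 0$. In round $t$, node $i$ does the following.

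1. Play $\mathbf x_{i,t}=\Pi_{\mathcal K}(\eta_t\mathbf z_{i,t})$.
2. Send $\mathbf y_{i,t}=\mathbf z_{i,t}+\alpha\mathbf x_{i,t}-\nabla f_{i,t}(\mathbf x_{i,t})$ to its neighbors $\mathrm N_{i,t}$ in $\mathrm G_t$.
3. Set $\mathbf z_{i,t+1}=\mathbf y_{i,t}+a_t\sum_{j\in\mathrm N_{i,t}}(\mathbf y_{j,t}-\mathbf y_{i,t})$.

---

Unlike [1], this method projects the decision and leaves the state unprojected. Use the schedule of Theorem 1 and put $n_*=\sqrt v\,n$. Below, either $\chi=\sqrt N$ and $\mathcal R=\max_j\mathbb E\,\mathsf{Reg}(j,T)$, or $\chi=1$ and $\mathcal R=\frac1N\sum_j\mathbb E\,\mathsf{Reg}(j,T)$.

**Theorem 3** (Convex losses). *Under Assumption 1, take $\alpha=0$ and $\eta_t=D_1/(G_f\sqrt{\chi n_*T})$. Then*

$$\mathcal R\le CND_1G_f\sqrt{\chi n_*T}.$$

**Theorem 4** (Strongly convex losses). *Under Assumptions 1 and 2, take $\eta_t=1/(\alpha\max\{1,t-1\})$. Then*

$$\mathcal R\le C\chi Nn_*G_f^2(1+\ln T)/\alpha.$$

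In the cases of Corollary 1, $n_*\le C_\gamma p^{-5/2}\kappa^\gamma$, which gives Table 1. On cycles, node-averaged regret $\Omega(N\kappa^{1/4}\sqrt T)$ is unavoidable for $T\ge N$, even with reliable links [2, Theorem 3]. For $p=1$, Theorem 3 shows that on every graph the exponent $1/4$ requires neither momentum nor blocks.

## 5 Conclusions

Scheduling one scalar recovers the Chebyshev exponent on vertex-transitive Erdős-Rényi networks, at a cost $p^{-2}$ that is necessary on cycles. The results are asymptotic and the constants are large. It remains open whether the factor $\kappa^{o(1)}$ can be removed and what the best rate is when $R_\beta$ is large. We do not claim that the regret bounds are optimal in $p$, or that the per-node bounds are optimal in $N$.

# Supplementary Material

## A Proofs of Section 2

### A.1 Preliminary Lemmas

Let $\hat{\mathbf L}=\mathbf L/\lambda_N=\sum_e\mathbf d_e\mathbf d_e^\top$, where $\mathbf d_{\{i,j\}}=(\mathbf e_i-\mathbf e_j)/\sqrt{\lambda_N}$. Put

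$$Q_{s,t}(\lambda)=\prod_{s<x<t}(1-h_x\lambda),\qquad \Psi_\nu(s,t)=\sup_{0\le\lambda\le1}\lambda^\nu Q_{s,t}(\lambda)^2 .$$

**Lemma 1.** *We have $\phi(s,t)^2\le\max_{1/\kappa\le\lambda\le1}Q_{s,t}(\lambda)^2+\Xi(s,t)$, where*

$$\Xi(s,t)=\sum_{J\ge1}\ \sum_{s<t_1<\dots<t_J<t}\Psi_1(s,t_1)\Big(\prod_{i=1}^{J-1}\Psi_{2+\beta}(t_i,t_{i+1})\Big)\Psi_{1+\beta}(t_J,t)\prod_{i=1}^Jvh_{t_i}^2 .$$

**Proof.** By independence of the links, a round with step $h$ satisfies

$$\mathbb E[\mathbf A\mathbf Y\mathbf A]=(\mathbf I-h\hat{\mathbf L})\mathbf Y(\mathbf I-h\hat{\mathbf L})+\sigma^2h^2\sum_e(\mathbf d_e^\top\mathbf Y\mathbf d_e)\,\mathbf d_e\mathbf d_e^\top. \tag{A.1}$$

This map preserves the semidefinite order. If $\mathbf Y=f(\hat{\mathbf L})$ with $f\ge0$, then $\mathbf d_e^\top\mathbf Y\mathbf d_e\le R_\beta\sup_{[0,1]}\mu^{1+\beta}f(\mu)$. So (A.1) is dominated by the function

$$(1-h\lambda)^2f(\lambda)+vh^2\lambda\sup_{0\le\mu\le1}\mu^{1+\beta}f(\mu) \tag{A.2}$$

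of $\hat{\mathbf L}$. Start from $f=1$, apply this for rounds $t-1,\dots,s+1$, and bound each supremum of a sum by the sum of the suprema. □

We now work inside one period $U_K^M$. Its *steps* are $1,\dots,n$ and its *positions* are $0,\dots,n+1$. Assume $h_0\le1/2$ and $c_1=\ell_1h_0\ge1$. In Lemmas 2–5, constants $C$ depend only on $m$.

Writing $\ell_k$ for the length of $V_k$, (2) gives

$$c_{k+1}=Bc_k,\qquad \ell_{k+1}=q\ell_k+r. \tag{A.3}$$

Also $2\sqrt B/q\le1/2$, because $q\ge6m\ge18$.

Steps in $U_0$ are *base steps* and have level $0$. A step $y$ inserted in (2) is a *long step* of level $k$, and we write $c(y)=c_k$. The adjacent words $\bar V_k,V_k$ are its *buffers*, and $y$ *covers* the positions in them. Order steps by level, breaking ties by position, and denote this order by $\prec$.

The *window* between two positions consists of the steps strictly between them. Let $g(s,t)=g(t,s)$ be one plus its mass. Two facts follow directly from (2).

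**(F1)** If a long step $y$ does not cover $t\ne y$, then its buffer facing $t$ lies between them. Hence $g(y,t)\ge c(y)$ and $h_y\le Cg(y,t)$. This applies whenever $y\prec t$ or $t\in\{0,n+1\}$. Each position is covered by at most one step of each level.

**(F2)** For $1\le j\le k$, the $2^{k-j}\ell_j$ steps immediately on either side of a level-$k$ step have levels below $j$ and mass $2^{k-j}c_j$. Every step of $U_k$ with level below $j$ lies in such a stretch beside some step of level between $j$ and $k$.

Call a word of mass $\tau$ *damping* if $\prod|1-h\lambda|\le(1+\tau\lambda/4)^{-4}$ on $[0,1]$. A base step is damping, and concatenation preserves the property.

**Lemma 2.** *All $U_k$, $V_k$ and $\bar V_k$ are damping.*

**Proof.** By induction assume that $V_k$ and $\bar V_k$ are damping, and put $w=c_k\lambda/4$. The level-$k$ steps of $U_k$ contribute $S(w)^8$, where

$$S(w)=\prod_{i=1}^{(m-1)/2}\Big(1-\frac{w}{4\sin^2(i\pi/m)}\Big),\qquad S(4\sin^2\varphi)=\frac{\sin m\varphi}{m\sin\varphi}.$$

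It suffices to prove

$$S(w)^2\,(1+(2r+\zeta)w)\le(1+w)^{2r}. \tag{A.4}$$

For $w\le4$ this follows from $S(w)^2\le1/(1+\zeta w)$, which is equivalent to

$$m^2\csc^2m\varphi-\csc^2\varphi\ge(m^2-1)/3,\qquad 0<\varphi\le\pi/2.$$

If $\varphi\ge\pi/m$, use $\csc^2\varphi\le m^2/4$. On $(-\pi/m,\pi/m)$ the left side equals $\sum_{i=1}^{m-1}\csc^2(\varphi+i\pi/m)$. This function is even and convex, with value $(m^2-1)/3$ at $0$.

For $w>4$, the identity $\prod_{i=1}^{m-1}2\sin(i\pi/m)=m$ gives $S(w)^2\le w^{m-1}/m^2$. Also $1+(2r+\zeta)w\le m^2(1+w)^2$. Since $m+1\le2r$, (A.4) follows. □

For a nonempty window let $b$ be its $\prec$-largest step, and put $\bar g(s,t)=g(s,t)-h_b$. Then $\bar g(s,t)\ge\max\{g(s,b),g(b,t)\}$. For an empty window put $\bar g=1$.

**Lemma 3.** *For a nonempty window and $0\le\nu\le3$, we have $\Psi_\nu\le C(\bar g^{-\nu}+h_b^2\,\bar g^{-\nu-2})$.*

**Proof.** Call a long step of level $j$ in the window *loose* if the copy of $U_j$ containing it is not contained in the window. At most two copies of $U_j$ are cut, so each level has at most $2r$ loose steps.

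Attach to each loose step other than $b$ its buffer facing $b$. By (F1) this buffer lies in the window. The attached buffers are disjoint, since each consists of maximal blocks contained in the window, and each such block is a factor of only one buffer.

Put $w=c_j\lambda/4$. A loose step $\delta c_j$ with its buffer has mass $(1+\delta)c_j$ and contributes at most

$$|1-4\delta w|(1+w)^{-4}=:F\cdot(1+(1+\delta)w)^{-5/2}.$$

We have $F\le1$ when $4\delta w\le1$, and $F\le C(1+w)^{-1/2}$ always. As $c_j$ grows geometrically, only boundedly many levels have $F>1$. The product of all the factors $F$ is therefore at most $C$.

Apart from $b$, if it is loose, the rest of the window splits into whole blocks and base steps. These are damping. Thus

$$|Q_{s,t}(\lambda)|\le C(1+h_b\lambda)\,(1+(\bar g-1)\lambda)^{-5/2}.$$

Square this and use $\lambda/(1+(\bar g-1)\lambda)\le1/\bar g$. □

Give each base step the weight $\omega_x=\varepsilon h_0$ and each long step the weight $\omega_x=\varepsilon c(x)^2$. Here $\varepsilon\in(0,1)$ is sufficiently small in terms of $m$. The constants in Lemmas 4 and 5 do not depend on it.

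Call $(I,k)$ *admissible* for a step $b$ if either $I$ is a buffer of $b$ and $k$ is the level of $b$, or $I$ is the set of all positions other than $b$ and $k=K$. Part (c) below is modeled on the 3G inequality of potential theory.

**Lemma 4.** *Let $b$ be a step, and let $z,z'$ be positions.*

*(a) $\sum_{x\prec b}\omega_xg(x,b)^{-2}\le11\varepsilon$.*

*(b) For $\theta\in\{1,3/2\}$, summing over $x$ between $z$ and $z'$ that do not cover $z$,*

$$\sum_x\omega_xg(z,x)^{-\theta}\le C\varepsilon\,g(z,z')^{3/2-\theta}\min\{g(z,z'),c_K\}^{1/2}.$$

*(c) For $\theta\in\{1,3/2\}$, summing over $x\prec b$ between $z$ and $b$ that do not cover $z$,*

$$\sum_xg(z,x)^{-\theta}\,\omega_x\,g(x,b)^{-2}\le\tfrac14g(z,b)^{-\theta}.$$

*This also holds for $\theta=2$ if $z$ is a step and the sum is further restricted to $x\prec z$.*

*(d) If $(I,k)$ is admissible for $b$, then $\sum_{t\in I}g(t,b)^{-1/2}\le C|I|c_k^{-1/2}$.*

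**Proof.** (a) Base steps contribute at most $2\varepsilon h_0\sum_{i\ge0}(1+ih_0)^{-2}\le3\varepsilon$. Let $b$ have level $k$. By (F1) and (F2), level $j\in[1,k]$ contributes at most

$$2\varepsilon\sum_{i\ge0}(2^{k-j}+i)^{-2}\le4\varepsilon\,2^{j-k}.$$

Sum over $j$.

(b) Since $g(z,x)\le g(z,z')$, it suffices to treat $\theta=3/2$. Base steps contribute at most $3\varepsilon$. The $i$-th nearest eligible step of level $j$ has $g(z,x)\ge ic_j$, so that level contributes at most $C\varepsilon\sqrt{c_j}$. Only levels with $c_j\le\min\{g(z,z'),c_K\}$ occur.

(c) We have $h_x\le Cg(x,b)$, by (F1) for long steps and trivially for base steps. Hence $g(z,b)\le C\max\{g(z,x),g(x,b)\}$, and each term is at most

$$Cg(z,b)^{-\theta}\omega_xg(x,b)^{-2}+Cg(z,b)^{-2}\omega_xg(z,x)^{-\theta}.$$

Apply (a) to the first part. To the second apply (b), or (a) if $\theta=2$. The total is at most $C\varepsilon g(z,b)^{-\theta}$.

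(d) If $g(t,b)\le c_1$, the window contains at most one long step, so $g(t,b)\ge|t-b|h_0$. These positions contribute at most $4\ell_1/\sqrt{c_1}$.

If $c_{j-1}<g(t,b)\le c_j$ with $2\le j\le k$, the window contains at most one step of level at least $j$. By (F2), $|t-b|\le6\cdot2^{k-j}\ell_j$. Using (A.3), the whole sum is at most

$$\frac{|I|}{\sqrt{c_k}}+C\sum_{j=1}^k\frac{2^{k-j}\ell_j}{\sqrt{c_j}}\le\frac{|I|}{\sqrt{c_k}}+\frac{C\ell_k}{\sqrt{c_k}}\sum_{i\ge0}\Big(\frac{2\sqrt B}{q}\Big)^i .$$

Finally, $\ell_k\le|I|$. □

A *path* is a strictly monotone sequence of positions. Its weight is the product of $\omega_x$ over its interior points and of $g^{-2}$ over its consecutive pairs, with the exceptions stated below. Define three sums of path weights.

- $\Gamma_0(y,b)$ runs over paths from $y$ to $b$ whose interior points are $\prec$ both ends.
- $u(t,b)$ runs over paths from $t$ to $b$ whose interior points are $\prec b$. The first pair carries $g^{-1}$.
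- $\Gamma(s,t)$ runs over paths from $s$ to $t$ with at least one interior point. The first and last pairs carry $g^{-1}$.

Splitting at the $\prec$-largest interior point gives

$$\Gamma(s,t)=\sum_{s<b<t}u(s,b)\,\omega_b\,u(t,b). \tag{A.5}$$

**Lemma 5.** *(a) Summing over $y\prec b$ that lie between $t$ and $b$ and cover $t$,*

$$u(t,b)\le\frac2{g(t,b)}+4\varepsilon\sum_yu(t,y)\Big(\frac{c(y)}{g(y,b)}\Big)^{3/2}. \tag{A.6}$$

*(b) If $(I,k)$ is admissible for $b$, then $\sum_{t\in I}\sqrt{u(t,b)}\le C|I|c_k^{-1/2}$.*

**Proof.** First, $\Gamma_0(y,b)\le2g(y,b)^{-2}$ by induction on $|y-b|$. Indeed, splitting at the largest interior point and using Lemma 4(c) with $\theta=2$ gives the bound $(1+4\cdot\frac14)g(y,b)^{-2}$.

(a) The same splitting gives

$$u(t,b)\le g(t,b)^{-1}+2\sum_xu(t,x)\,\omega_x\,g(x,b)^{-2},$$

over $x\prec b$ between $t$ and $b$. Let $\Sigma$ be the second term on the right of (A.6). The steps $x$ that cover $t$ contribute at most $\Sigma/2$, because $c(x)\le g(x,b)$.

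For the remaining $x$, insert (A.6) for $u(t,x)$, by induction on $|t-b|$. Such an $x$ cannot cover a step $y$ that covers $t$, since a buffer containing $y$ also contains the buffers of $y$. Apply Lemma 4(c) with $(z,\theta)=(t,1)$ and with $(z,\theta)=(y,3/2)$. The remaining $x$ contribute at most $g(t,b)^{-1}+\Sigma/2$, which proves (A.6).

(b) By Lemma 4(d), it suffices to prove

$$\sum_{t\in I}\sqrt{u(t,b)}\le2\sum_{t\in I}g(t,b)^{-1/2}.$$

We use induction on $b$ in the order $\prec$. Take square roots term by term in (A.6) and sum over $t\in I$. For a fixed $y$, the relevant $t$ form the buffer $I_y\subseteq I$ of $y$ facing away from $b$. On it,

$$c(y)\le g(y,b)\le g(t,b)\le Cg(y,b).$$

By induction and Lemma 4(d), the contribution of $y$ is at most

$$C\sqrt\varepsilon\,|I_y|\,c(y)^{1/4}g(y,b)^{-3/4}\le C\sqrt\varepsilon\sum_{t\in I_y}c(y)^{1/4}g(t,b)^{-3/4}.$$

For fixed $t$ there is at most one $y$ per level, and $c(y)\le g(t,b)$. Thus $\sum_yc(y)^{1/4}\le Cg(t,b)^{1/4}$. The total is at most $(\sqrt2+C\sqrt\varepsilon)\sum_{t\in I}g(t,b)^{-1/2}$, which closes the induction. □

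From now on $\varepsilon$ is fixed in terms of $m$.

**Lemma 6.** *One can choose $h_0=\Theta(1/v)$ and $c_1=\Theta(v^{1/\beta})$, with constants depending on $m$ and $\beta$, so that*

$$\Psi_0(s,t)\le C(1+\Gamma(s,t)),\qquad \Xi(s,t)\le Cv\,\Gamma(s,t),\qquad \Xi(s,n+1)\le C\,\Gamma(s,n+1).$$

**Proof.** We have $h_b^2\le C\omega_b$, so the first claim follows from Lemma 3 and the one-point path through $b$.

For $\nu\in\{1,2\}$, considering $h_b\le\bar g$ and $h_b>\bar g$ separately in Lemma 3 gives

$$\max\{\Psi_\nu,\ \bar g^{\beta}\Psi_{\nu+\beta}\}\le C_1\big(g^{-\nu}+\omega_b\,\bar g^{-\nu-2}\big), \tag{A.7}$$

where $C_1\ge1$ depends only on $m$. For an empty window the second term is omitted. Since $\bar g$ dominates the values of $g$ on both sides of $b$, that term is at most the path factor obtained by inserting $b$ as an extra interior point.

Put $t_{J+1}=t$. The summand of $\Xi$ indexed by $t_1,\dots,t_J$ is therefore at most $C_1^{J+1}X$ times the total $\Gamma$-weight of the paths obtained by these optional insertions, where

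$$X=\prod_{i=1}^J\frac{vh_{t_i}^2}{\omega_{t_i}}\,\bar g(t_i,t_{i+1})^{-\beta}.$$

Let $\bar\delta=\max\{1,\delta_1,\dots,\delta_r\}$. Choose $h_0=\varepsilon/(8C_1v)$, and let $\ell_1$ be least with $c_1^\beta\ge4C_1\bar\delta^2v/\varepsilon$. The ratio $vh^2/\omega$ then equals $1/(8C_1)$ at base steps and is at most $v\bar\delta^2/\varepsilon$ at long steps.

Group each long $t_i$ with the $k\ge0$ base points of the path that follow it before the next long point, or before $t$. By (F1), this span contains a whole buffer, except possibly for the last group when $t\ne n+1$.

A buffer contains at least $\ell_1$ base steps. At most $k$ of them are path points, and at most $k+1$ are omitted in forming the values $\bar g$. The group's $k+1$ values $\bar g$ thus sum to at least

$$k+1+c_1-(2k+1)h_0\ge c_1.$$

One of them is at least $2^{-k}c_1$, so the group contributes at most $(4C_1)^{-k-1}$ to $X$. An exceptional last group loses a factor at most $Cv$. Hence $X\le Cv(4C_1)^{-J}$, without the factor $v$ if $t=n+1$.

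A path with $J'$ interior points arises from at most $2^{J'}$ index sets, and each has $J'\le2J+1$. Since $4^{-J}\le2\cdot2^{-J'}$, summation proves both bounds on $\Xi$. □

### A.2 Proof of Theorem 1

If $\kappa\le c_1$, take $h_t\equiv h=1/(2v)$. For $f=1$, (A.2) is at most $1-h\lambda$. Thus $\phi\le1$ on every window, and $n=\lceil3v\kappa\rceil$ satisfies all the claims. Now suppose $\kappa>c_1$, so that $\kappa\le c_K\le B\kappa$.

*Contraction.* Put $G=g(0,n+1)\ge Mc_K$. By Lemma 2, $Q_{0,n+1}^2\le(1+M/4)^{-8}$ on $[1/\kappa,1]$. The two endpoints are uncovered. Hence (A.6) gives $u\le2/g$ from either one, and $G\le C\max\{g(0,b),g(b,n+1)\}$ for every $b$. By (A.5) and Lemma 4(b),

$$\Gamma(0,n+1)\le\frac CG\sum_b\Big(\frac{\omega_b}{g(0,b)}+\frac{\omega_b}{g(b,n+1)}\Big)\le C\sqrt{c_K/G}\le\frac C{\sqrt M}.$$

These constants do not depend on $M$. By Lemmas 1 and 6, a sufficiently large constant $M$ gives $\phi(0,n+1)\le1/2$. Fix it, so that $G\le Cc_K$.

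*Length.* By (A.3) and $q\le B^\gamma$,

$$n\le C\ell_1q^{K-1}\le C\ell_1(c_K/c_1)^\gamma\le Cv\,c_1^{1-\gamma}\kappa^\gamma .$$

Both stated bounds follow from $c_1\le\min\{\kappa,Cv^{1/\beta}\}$.

*Stability.* If $b$ is a base step, (A.6) gives $u(\cdot,b)\le2/g(\cdot,b)$. Base steps therefore contribute at most $2\sum_b\omega_b(g(s,b)^{-2}+g(b,t)^{-2})\le6\varepsilon$ to (A.5). For long steps, $\sqrt{\omega_b}\le16h_b$. Lemmas 1 and 6 now give

$$\phi(s,t)\le C\sqrt v\,\Big(1+\sum_{s<b<t,\ b\text{ long}}h_b\sqrt{u(s,b)\,u(t,b)}\Big),$$

without $\sqrt v$ if $t=n+1$.

Lemma 5(b) gives $\sum_t\sqrt{u(t,b)}\le Cn/\sqrt{c_K}$, and $\sum_bh_b\le Cc_K$. Since $g(0,b+1)\le Cg(0,b)$, comparison with an integral also gives

$$\sum_bh_b\sqrt{u(0,b)}\le C\sum_b\frac{h_b}{\sqrt{g(0,b+1)}}\le C\sqrt{c_K},$$

and likewise from the other endpoint. Consequently, within one period,

$$\sum_{s<t}\phi(s,t)\le C\sqrt v\,n^2,\qquad \sum_t\phi(0,t)\le C\sqrt v\,n,\qquad \sum_s\phi(s,n+1)\le Cn.$$

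A window spanning several periods consists of a suffix, some number $i\ge0$ of full periods, and a prefix. By independence and the invariance of $\mathbf 1^\perp$, its value $\phi$ is at most $2^{-i}$ times the product of the suffix and prefix values. Summing over $i$ proves (1). □

### A.3 Proof of Corollary 1

Let $\beta=1-\gamma<1/2$. We have $\sum_e\mathbf d_e^\top\hat{\mathbf L}^{-1-\beta}\mathbf d_e=\operatorname{tr}\hat{\mathbf L}^{-\beta}$, and the summand is constant on each orbit of links. In a vertex-transitive graph each orbit meets every node, so it has at least $N/2$ links.

For a connected $\Delta$-regular graph, [13, Theorem 1.3] states that $\lambda_k/(2\Delta)\ge(k-1)^2/(200N^2)$. Since $\lambda_N\le2\Delta$,

$$R_\beta\le\frac2N\sum_{k=1}^{N-1}\Big(\frac{200N^2}{k^2}\Big)^\beta\le\frac{30}{1-2\beta}.$$

For a product of $D$ paths, consider a link along a factor with $N_1$ nodes. That factor has nonzero eigenvalues $\nu_k=4\sin^2(\pi k/2N_1)\ge4k^2/N_1^2$. Its unit cosine eigenvectors have squared increments at most $2\nu_k/N_1$. Expanding in the product basis and using $\lambda_N\le4D$ bounds the fractional resistance of the link by

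$$(4D)^\beta\frac2{N_1}\sum_k\nu_k^{-\beta}\le\frac{2D^\beta}{1-2\beta}.$$

In both cases $v\le C/p$. If $p=1$, then $v=1$ on any graph. Apply Theorem 1. □

## B Proofs of Section 3

*Proof of Theorem 2.* Suppose $\phi(0,n+1)\le1/2$. All constants here are absolute.

Put $+1$ and $-1$ on two disjoint arcs of $\lfloor N/2\rfloor$ nodes, and $0$ on any remaining node. After $n$ rounds at most $4n$ nonzero entries have changed, so $n\ge N/8$. This settles $p\ge10^{-4}$. Assume $p<10^{-4}$.

*Step 1: an inequality for each band of frequencies.* Put $h_t=4pa_t$ and $\mu_l=\sin^2(\pi l/N)$, the eigenvalues of $\mathbf L/4$. By (A.1) and rotational symmetry, $\mathbb E[(\mathbf A_n\cdots\mathbf A_1)^\top\mathbf A_n\cdots\mathbf A_1]$ is a function of $\mathbf L$. Its eigenvalues $f_l$ are obtained from $f_l=1$ by applying, for $t=n,\dots,1$,

$$f_l\ \longmapsto\ (1-h_t\mu_l)^2f_l+\sigma^2h_t^2\mu_l\cdot\frac1N\sum_{i=1}^{N-1}\mu_if_i. \tag{B.1}$$

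At the end, $f_l\le1/4$ for all $1\le l<N$.

Fix $k\le N/2$ and let $\mathrm{GM}$ denote the geometric mean over $l=1,\dots,k$. Concavity of the sine gives $\mu_l\ge(l/k)^2\mu_k$, so $\mathrm{GM}(\mu)\ge e^{-2}\mu_k$. Moreover, $\sum_i\mu_if_i\ge k\,\mathrm{GM}(\mu)\mathrm{GM}(f)$. Since the geometric mean is superadditive, (B.1) multiplies $\mathrm{GM}(f)$ by at least

$$1-2x_t+s_kx_t^2,\qquad\text{where }x_t=|h_t|\mu_k,\quad s_k=e^{-4}\sigma^2k/N .$$

Suppose $s_k\ge16$. The logarithm of this factor is at least $-4x_t$ if $x_t\le4/s_k$, and at least $\frac13\min\{s_kx_t^2,1\}$ otherwise. The logarithms sum to at most $-\ln4<-1$. Also, $s_kx_t^2\le4x_t$ when $x_t\le4/s_k$. Define

$$H_k=\frac1{\mu_k\sqrt{s_k}},\qquad \mathcal M_k=\sum_t\min\{|h_t|,H_k\}.$$

Since $4/s_k\le1/\sqrt{s_k}$, these estimates combine to give

$$3+\sum_t\min\{h_t^2/H_k^2,\,1\}\le16\mu_k\mathcal M_k. \tag{B.2}$$

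In particular, at most $16\mu_k\mathcal M_k$ steps have $|h_t|>H_k$.

*Step 2: the truncated mass is $O(pn)$.* Let $k$ range over the powers of two with $k\le N/2$ and $s_k\ge16$. As $p<10^{-4}$, the largest of these exceeds $N/4$. For it, Cauchy–Schwarz and (B.2) give

$$\mathcal M_k\le16n\mu_kH_k^2=\frac{16n}{\mu_ks_k}\le Cpn.$$

Next, $H_{k/2}\le6H_k$, so

$$\mathcal M_{k/2}\le\mathcal M_k+6H_k\cdot16\mu_k\mathcal M_k=(1+96/\sqrt{s_k})\,\mathcal M_k.$$

The values $s_k\ge16$ form a geometric sequence, so the product of these factors is bounded. For the smallest $k$ in the range, which we now fix,

$$\mathcal M_k\le Cpn,\qquad k\le C\max\{1,pN\}. \tag{B.3}$$

*Step 3: a degree bound.* Put $X=\mu_k\mathcal M_k$, so $X\ge3/16$ by (B.2). We show that $X\ge ck$. By (B.1), the polynomial $P(\mu)=\prod_t(1-h_t\mu)$ satisfies $|P(\mu_l)|\le1/2$ for $1\le l\le k$.

Let $P_0$ be the product of its factors with $|h_t|\le H_k$. On $[0,\mu_k]$ these have $|h_t|\mu\le1/4$, so $P_0\ge e^{-2X}$. The degree-$i$ term of $P_0$ is at most $X^i/i!$ in absolute value there. Truncating after degree $\lceil6X\rceil$ therefore changes $P_0$ by at most

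$$2^{-6X-1}e^{2X}\le\tfrac12e^{-2X}.$$

Multiply the truncation by the remaining factors of $P$. This gives a polynomial $\tilde P$ of degree $d_0$ with

$$1\le d_0\le22X+1\le28X,\qquad \tilde P(0)=1,\qquad |\tilde P(\mu_l)|\le3/4\quad(1\le l\le k).$$

Following an idea of Paturi [14], set $W(z)=\tilde P(\mu_kz^2)(1-z^2)^{20d_0}$, and let $\|W\|$ be its maximum modulus on $[-1,1]$. By Chebyshev's growth bound, the maximum of $|\tilde P(\mu_kz^2)|$ on $[-1,1]$ is at most $64^{d_0}$ times its maximum on $[-\frac14,\frac14]$. Hence, for $\frac12\le|z|\le1$,

$$|W(z)|\le\big(64\,(4/5)^{20}\big)^{d_0}\|W\|<\|W\|.$$

So the maximum is attained in $[0,\frac12]$. On that interval Bernstein's inequality gives $|W'|\le49d_0\|W\|$.

The points $z_l=\sqrt{\mu_l/\mu_k}$, $0\le l\le k$, have gaps at most $2/k$, and $|W(z_l)|\le1$. Thus $\|W\|\le1+98d_0\|W\|/k$. If $d_0\le k/1000$, then $\|W\|\le2$ and $z_1\le1/2$, giving

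$$\tfrac14\le|W(0)-W(z_1)|\le\tfrac{196}{1000},$$

a contradiction. Therefore $X\ge k/28000$ and $\mathcal M_k=X/\mu_k\ge cN^2/k$. Together with (B.3), this gives

$$n\ge\frac{cN^2}{p\max\{1,pN\}}.\qquad\square$$

## C Proofs of Section 4

Let $\bar{\mathbf z}_t=\frac1N\sum_i\mathbf z_{i,t}$, $\hat{\mathbf x}_t=\Pi_{\mathcal K}(\eta_t\bar{\mathbf z}_t)$ and $e_t^2=\sum_i\|\mathbf z_{i,t}-\bar{\mathbf z}_t\|^2$. Strong convexity implies $\alpha D_1\le2G_f$, so each input $\alpha\mathbf x_{i,s}-\nabla f_{i,s}(\mathbf x_{i,s})$ has norm at most $3G_f$. The inputs of round $s$ are independent of $\mathrm G_s,\mathrm G_{s+1},\dots$. Unrolling the recursion gives $\mathbb Ee_t\le3G_f\sqrt N\sum_{s=1}^{t-1}\phi(s-1,t)$. By (1),

$$\sum_{t=kn+1}^{(k+1)n}\mathbb Ee_t\le CG_f\sqrt N\,n_*n. \tag{C.1}$$

Define the $3G_f$-Lipschitz surrogate losses

$$\psi_t(\mathbf x)=\frac1N\sum_i\Big(\langle\nabla f_{i,t}(\mathbf x_{i,t}),\mathbf x\rangle+\frac\alpha2\|\mathbf x-\mathbf x_{i,t}\|^2\Big).$$

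Let $\mathbf x^*$ be the best fixed decision and put $\mathcal R_0=\sum_t(\psi_t(\hat{\mathbf x}_t)-\psi_t(\mathbf x^*))$. Lipschitz continuity and the (strong) convexity inequality at $\mathbf x_{i,t}$ give

$$\mathsf{Reg}(j,T)\le N\mathcal R_0+G_f\sum_t\Big(N\|\mathbf x_{j,t}-\hat{\mathbf x}_t\|+2\sum_i\|\mathbf x_{i,t}-\hat{\mathbf x}_t\|\Big). \tag{C.2}$$

Projection is nonexpansive, so the bracket is at most $3\chi\sqrt N\eta_te_t$. This holds for each $j$ when $\chi=\sqrt N$, and on average over $j$ when $\chi=1$. Each $\mathbf A_t$ preserves the mean. Hence $\hat{\mathbf x}_t$ minimizes $\sum_{s<t}\psi_s$ over $\mathcal K$, with $\|\mathbf x\|^2/(2\eta)$ added when $\alpha=0$ and $\eta_t\equiv\eta$.

*Proof of Theorem 3.* If $T<n$, the trivial bound $ND_1G_fT$ suffices. Otherwise, consecutive minimizers differ by at most $\eta G_f$, so the be-the-leader inequality gives $\mathcal R_0\le D_1^2/(2\eta)+\eta G_f^2T$. By (C.1) and (C.2),

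$$\mathcal R\le\frac{ND_1^2}{2\eta}+C\chi N\eta G_f^2n_*T.$$

Substituting $\eta$ proves the claim. □

*Proof of Theorem 4.* Now $\|\hat{\mathbf x}_{t+1}-\hat{\mathbf x}_t\|\le6G_f/(\alpha t)$, so the be-the-leader inequality gives $\mathcal R_0\le18G_f^2(1+\ln T)/\alpha$. The first period contributes at most $3NG_fD_1n\le6NG_f^2n/\alpha$ to the second term of (C.2).

For $kn<t\le(k+1)n$ with $k\ge1$, we have $\eta_t\le1/(\alpha kn)$. By (C.1), this period contributes at most $C\chi NG_f^2n_*/(\alpha k)$ in expectation. Summing over $k\le T/n$ proves the claim. □
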